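\documentclass[reqno]{amsart}
\usepackage{amssymb}
\providecommand{\eq}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\top}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hfs}{\hfill\ensuremath{\square}}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title[A Data-Rate Theorem for Sparse Packetized Predictive Control]{A Data-Rate Theorem for Sparse Packetized Predictive Control with Independent Dropouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the infimal bit-rate at which packetized predictive control can keep a reachable single-input linear plant bounded in mean square. The controller measures the state and sends packets of $N$ uniformly quantized inputs to an overwriting buffer. Packets are lost independently with probability $p\in(0,1)$, and the rate is measured by the scalar entropy of the transmitted values. Let $\rho$ be the spectral radius of the plant and $M$ the product of the moduli of its unstable eigenvalues. If $p\rho^2<1$ and $p^NM^2<1$, then every rate above $(\log_2M)/(1-p)$ bits per packet is achieved by a static map from states to packets, without acknowledgments and with an arbitrarily small fraction of nonzero entries. Both conditions on $p$ are necessary when the disturbance covariance is nonsingular. When the initial state has finite differential entropy, no lower rate is possible, even for an actuator with unlimited memory. In that case, for $N\ge2$, the buffered loop can approach the limit only if all but a vanishing fraction of the entries take one and the same value. The construction adapts interference alignment to the errors caused by dropouts.
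\end{abstract}

\maketitle

\section{Introduction}
Data-rate theorems identify the least amount of communication which keeps an unstable plant under control. For a linear plant and an error-free channel, the limit is $\log M$ bits per sample, where $M$ is the product of the moduli of the unstable eigenvalues \cite{NaiEva04}. If packets are lost with probability $p$ and receptions are acknowledged, then the limit for almost sure stabilization is $(\log M)/(1-p)$ \cite{TatMit04}. The schemes behind these results place a model of the plant at the receiver and keep it synchronized with the transmitter.

\par Packetized predictive control (PPC) is meant for receivers which can do none of this. The actuator stores the latest packet of tentative inputs and reads them out one by one. Nagahara and Quevedo \cite{NagQue11} proposed to make such packets sparse through an $\ell^1/\ell^2$ cost, and observed in simulations that the scalar entropy of the quantized packets then decreases; see also \cite{NagQueOst14}. Their observation raises three questions. How small can this entropy be? Is sparsity needed to make it small? How long must the packets be?

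\par This work answers these questions for reachable single-input plants with state feedback, independent dropouts and mean-square stability. Let $\rho$ be the spectral radius and $N$ the packet length. We show that, if $p\rho^2<1$ and $p^NM^2<1$, then static laws with sparse packets stabilize the plant at rates arbitrarily close to
\[
 R_*\eq\frac{\log M}{1-p}
\]
(Theorem~\ref{thm:main}). No acknowledgments, dither or coder memory are used. For $N=1$ there is no memory anywhere in the loop outside the plant. If the initial state has finite differential entropy, then $R_*$ cannot be improved, and for $N\ge2$ the excess over $R_*$ is at least proportional to the fraction of entries which differ from the most frequent value (Theorem~\ref{thm:lower}). If the disturbance covariance is nonsingular, then the two conditions on $p$ are necessary at any rate (Theorem~\ref{thm:horizon}).

\par The main difficulty is specific to plants with several unstable modes. A scalar input can steer such a plant only through several coordinated values. If one of them is lost, the bits spent on the others appear to be wasted. Placing them all in one packet does not cure this, because the next packet overwrites the buffer. We resolve the difficulty by scheduling many inputs so that the errors caused by dropouts add up along a few common vectors. A short message then cancels all these errors together. The idea is borrowed from interference alignment in wireless communication \cite{CadJaf08,Mot14}.

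\par The closest earlier results are the following. Bit-rate limited PPC with random dropouts was analyzed in \cite{QueOstNes11,PetQueOst15} for particular quantizer designs. Entropy-coded dithered quantization comes within an additive gap of lower bounds, both on error-free channels \cite{SilDerOst11,CuvTanHea22} and on erasure channels \cite{Khi17,Ost21}. For packets of fixed length and decoders with memory, the rate needed for mean-square stability diverges as $p$ tends to $\rho^{-2}$ \cite{Min09}. Without quantization, the condition $pM^2<1$ is known for $N=1$ \cite{Eli05,Sch07}, and $p\rho^2<1$ is known for actuators which may process what they receive \cite{GupMar10}. Bounds on the necessary packet length, in a model which also allows delays, are given in \cite{FisDolHan13}. We know of no earlier result which reaches $R_*$ for vector plants over an erasure channel with a plain buffer as the receiver.

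Section~\ref{sec:model} defines the control loop and its bit-rate. Section~\ref{sec:design} constructs the aligned inputs. Section~\ref{sec:stability} turns them into a static law and proves the converse results. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes.

\subsubsection*{Notation:}
Logarithms are to base two, and $\N_0=\{0,1,\dots\}$. The Euclidean norm is $\|\cdot\|$, and $\|v\|_P^2=v^\T Pv$. Entropy, differential entropy and relative entropy are denoted by $H$, $\mathfrak h$ and $\mathcal D$; see \cite{CovTho} for their basic properties. The complexification of a real subspace $E$ is $E^{\C}$, and $|\omega|$ is the length of a binary word $\omega$. With eigenvalues $\lambda$ of $A$ counted with multiplicity,
\[
 \rho\eq\max_\lambda|\lambda|,\qquad M\eq\prod_\lambda\max\{1,|\lambda|\}.
\]

\section{Packetized Predictive Control with Quantized Packets}
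\label{sec:model}
The plant is
\begin{equation}
 x(k+1)=Ax(k)+Bu(k)+w(k),\quad k\in\N_0,
 \label{eq:plant}
\end{equation}
with $x(k)\in\R^n$, $u(k)\in\R$ and $(A,B)$ reachable. The disturbances are i.i.d., with zero mean and finite covariance $\Sigma_w\ge0$, and $\E\|x(0)\|^2<\infty$. We set $d(k)=1$ if the packet sent at time $k$ is lost, and $d(k)=0$ otherwise. The $d(k)$ are i.i.d.\ with $\Prob(d(k)=1)=p\in(0,1)$. The initial state and the sequences $w$ and $d$ are mutually independent.

\par At every instant the controller sends a packet $U(k)=[u_0(k),\dots,u_{N-1}(k)]^\T$. The buffer is that of \cite{NagQue11}:
\[
 b(k)=d(k)Sb(k-1)+(1-d(k))U(k),\qquad u(k)=[1\ 0\ \cdots\ 0]\,b(k),
\]
where $b(-1)=0$ and $S[u_0,\dots,u_{N-1}]^\T=[u_1,\dots,u_{N-1},0]^\T$. The state of the loop is $z(k)\eq(x(k),\bar b(k))$, with $\bar b(k)\eq Sb(k-1)$. It obeys
\begin{equation}
 z(k+1)=\Phi(x(k),b(k))+(w(k),0),\qquad \Phi(x,U)\eq(Ax+Bu_0,\,SU),
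 \label{eq:z}
\end{equation}
where $b(k)$ equals $U(k)$ with probability $1-p$ and $\bar b(k)$ with probability $p$. We write $z^+$ for the successor of $z$.

\par A control law is \emph{causal} if $U(k)$ is a Borel function of $x(0),\dots,x(k)$, of $d(0),\dots,d(k-1)$ and of an independent random seed. It is \emph{static} if $U(k)$ is a fixed function of $x(k)$ alone. It is \emph{quantized} if all entries lie in $\Delta\Z$, where the step $\Delta>0$ is given; $Q$ denotes rounding to the nearest point of $\Delta\Z$. It is \emph{stabilizing} if $\sup_k\E\|x(k)\|^2<\infty$.

\par Following \cite{NagQue11}, we measure the bit-rate through a single histogram of all transmitted values. For $u\in\Delta\Z$, let
\[
 \pi_{t,l}(u)\eq\frac1t\sum_{k=0}^{t-1}\Prob(u_l(k)=u),\qquad
 \pi_t\eq\frac1N\sum_{l=0}^{N-1}\pi_{t,l}.
\]
The \emph{rate}, in bits per packet, and the \emph{density} of nonzero entries are
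\[
 R\eq\limsup_{t\to\infty}NH(\pi_t),\qquad f\eq\limsup_{t\to\infty}\,(1-\pi_t(0)).
\]
Lost packets and overwritten entries are both counted. The conditions on the channel which will appear in our results are
\begin{equation}
 p\rho^2<1\quad\text{and}\quad p^NM^2<1.
 \label{eq:cond}
\end{equation}

\par Finally, we split $\R^n=X_s\oplus X_u$ into the $A$-invariant subspaces belonging to $|\lambda|<1$ and $|\lambda|\ge1$. The corresponding components carry the subscripts $s$ and $u$. The pair $(A_u,B_u)$ is reachable, and $|\det A_u|=M$.

\section{Sparse Control Packet Design}
\label{sec:design}
In this section we ignore the disturbance and the quantizer, use only the first entry $v(k)$ of each packet, and let the controller know past dropouts. These simplifications are removed in Section~\ref{sec:stability}. Thus, we study
\begin{equation}
 x(k+1)=Ax(k)+(1-d(k))Bv(k).
 \label{eq:simple}
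\end{equation}
The vector $y(k)\eq A_u^{-k}x_u(k)$ satisfies
\[
 y(k+1)=y(k)+(1-d(k))v(k)g_k,\qquad g_k\eq A_u^{-k-1}B_u.
\]
Any $\nu\eq\dim X_u$ consecutive vectors $g_k$ form a basis of $X_u$.

\par To see the idea, take $A=\mathrm{diag}(2,3)$ and $B=[1,1]^\T$. Suppose that a number $C$ is first sent at time $\tau$ and gets through $\delta$ steps later. If the input used in that attempt is $3^{\tau+1}2^\delta C$, then its effect on $y$ is
\[
 3^{\tau+1}2^\delta C\,g_{\tau+\delta}=C\begin{bmatrix}(3/2)^{\tau+1}\\(2/3)^\delta\end{bmatrix}.
\]
The first coordinate does not depend on the delay, so it can be planned in advance. The second is an unwanted side effect, but it does not depend on $\tau$. The side effects of many such inputs are therefore described by one sum for each value of $\delta$. The next three lemmas extend this to all plants, including those with complex eigenvalues and Jordan blocks.

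\par Let $q\ge1$ be a common multiple of the orders of all roots of unity which occur as ratios of eigenvalues of $A_u$, and put $G\eq A_u^{-q}$. Then $g_{a+qt}=G^tg_a$, and every ratio of two eigenvalues of $G$ is either equal to $1$ or not a root of unity.

\begin{lem}[Invariant subspaces]
\label{lem:flag}
There are $G$-invariant subspaces $\{0\}=E_0\subset\dots\subset E_m=X_u$ with the following property. For each $i\ge1$ there are $a_i\in\N_0$ and eigenvalues $\mu_i,\mu_{i,1},\dots,\mu_{i,r_i}$ of $G$, with $0\le r_i<n$, such that
\[
 e_i\eq\prod_{l=1}^{r_i}(G-\mu_{i,l}I)\,g_{a_i}
 \quad\text{satisfies}\quad (G-\mu_iI)e_i\in E_{i-1}^{\C},
\]
and $\xi\mapsto\re(\xi e_i)$ induces a bijection from $\K_i$ onto $E_i/E_{i-1}$. Here $\K_i=\R$ if $\mu_i$ is real, in which case $e_i$ is real, and $\K_i=\C$ otherwise.
\end{lem}
{\bf Proof.}
If $E_{i-1}\ne X_u$, choose $g_{a_i}\notin E_{i-1}$. Let $\mu_i,\mu_{i,1},\dots,\mu_{i,r_i}$ be the roots of the minimal polynomial of $g_{a_i}$ under $G$, modulo $E_{i-1}$. This polynomial is real. By minimality, $e_i$ is a nonzero eigenvector for $\mu_i$ modulo $E_{i-1}^{\C}$. If $\mu_i$ is real, so is $e_i$. Otherwise $e_i$ and its conjugate belong to distinct eigenvalues and are independent modulo $E_{i-1}^{\C}$. In both cases, set $E_i=E_{i-1}+\{\re(\xi e_i):\xi\in\K_i\}$.\hfs

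\par Put $n_i\eq\dim_\R\K_i$ and $\lambda_i\eq|\mu_i|^{-1/q}\ge1$. Computing $\det G$ along the chain of subspaces gives
\begin{equation}
 \sum_{i=1}^m n_i\log\lambda_i=\log M.
 \label{eq:det}
\end{equation}
Let $\hat e_i$ be the spectral projection of $e_i$ onto the generalized eigenspace of $G$ for $\mu_i$. The projection is a polynomial in $G$ with value $1$ at $\mu_i$, so $\hat e_i-e_i\in E_{i-1}^{\C}$. Hence every $y\in X_u$ has a unique expansion
\[
 y=\sum_{i=1}^m\re(\xi_i(y)\hat e_i),\qquad \xi_i(y)\in\K_i,
\]
and $\xi_i$ vanishes on $E_{i-1}$. All eigenvalues of $A_u$ on this generalized eigenspace have modulus $\lambda_i$, so that
\begin{equation}
 \|A_u^T\hat e_i\|=O(T^n\lambda_i^T)\quad\text{as the integer }T\to\infty.
 \label{eq:growth}
\end{equation}

\begin{lem}[Prescribed scales]
\label{lem:scales}
Let $\zeta\ne0$ be equal to $1$ or not a root of unity, and let $\varphi_t(\zeta)\eq\sum_{s=0}^{t-1}\zeta^s$. There is $\kappa\ge1$, depending only on $\zeta$, such that for any finite list of positive numbers $h_0,\dots,h_{K-1}$ one can find $\sigma>0$ and $t_*,t(0),\dots,t(K-1)\in\N_0$ with
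\[
 \kappa^{-1}\sigma h_j\le|\varphi_{t(j)}(\zeta)-\varphi_{t_*}(\zeta)|\le\kappa\sigma h_j,\quad 0\le j<K.
\]
\end{lem}
{\bf Proof.}
If $\zeta=1$ or $|\zeta|>1$, then $|\varphi_t|\to\infty$ and $|\varphi_{t+1}/\varphi_t|\to|\zeta|$. Take $t_*=0$ and $\sigma$ large, and let $t(j)$ be the first $t$ with $|\varphi_t|\ge\sigma h_j$. Then $\kappa=2|\zeta|$ works.

In the other cases we use $|\varphi_t-\varphi_{t_*}|=|\zeta^t-\zeta^{t_*}|/|1-\zeta|$. If $|\zeta|<1$, take $\sigma$ small and choose $t(j)$ so that $|\zeta|^{t(j)}/|1-\zeta|$ lies in $[|\zeta|\sigma h_j,\sigma h_j]$. Then choose $t_*$ with $|\zeta|^{t_*}\le\frac12\min_j|\zeta|^{t(j)}$, and take $\kappa=2/|\zeta|$. If $|\zeta|=1$ and $\zeta\ne1$, the powers of $\zeta$ are dense in the unit circle. The numbers $|\varphi_t|$ are then dense in $[0,2/|1-\zeta|]$, and we take $t_*=0$, $\sigma$ small and $\kappa=2$.\hfs

\begin{lem}[Alignment]
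\label{lem:align}
There is $\kappa\ge1$, depending only on the plant, with the following property. Let $1\le i\le m$, let $K\ge1$ and $\beta\ge2$ be integers, and put $J=K^{r_i}$. Then there are $\sigma>0$ and $\tau_j\in\N_0$, $\psi_j\in\C$, $0\le j<J$, with
\begin{equation}
 \kappa^{-1}\sigma\beta^{-j}\le|\psi_j|\le\kappa\sigma\beta^{-j}.
 \label{eq:psi}
\end{equation}
Moreover, for every $\delta\in\N_0$ there are gains $\theta_{j,\delta}\in\C$, a family $\Gamma_\delta$ of at most $2^nJ/K$ vectors in $X_u^{\C}$, and subfamilies $\Gamma_{j,\delta}\subseteq\Gamma_\delta$, such that
\begin{equation}
 \theta_{j,\delta}\,g_{a_i+q(\tau_j+\delta)}\in\psi_je_i+E_{i-1}^{\C}+\sum_{\gamma\in\Gamma_{j,\delta}}\gamma.
 \label{eq:align}
\end{equation}
\end{lem}
{\bf Proof.}
Write $r=r_i$ and $j=\sum_{l=1}^rj_lK^{l-1}$, with $0\le j_l<K$. For each $l$, apply Lemma~\ref{lem:scales} to $\zeta_l=\mu_i/\mu_{i,l}$ and the numbers $\beta^{-j_lK^{l-1}}$, $0\le j_l<K$. This gives exponents $t_{l*}$ and $t_l(j_l)$. Put $G_0=G/\mu_i$, $G_l=G/\mu_{i,l}$ and
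\[
 \tau_j=\sum_lt_l(j_l),\qquad \theta_{j,\delta}=\mu_i^{-\delta}\prod_l\mu_{i,l}^{-t_l(j_l)}.
\]
The left-hand side of \eqref{eq:align} then equals
\[
 G_0^\delta\prod_{l=1}^r\Big[\big(G_l^{t_l(j_l)}-G_l^{t_{l*}}\big)+G_l^{t_{l*}}\Big]g_{a_i}.
\]
Expand the product. There is one term for each set $\mathcal I\subseteq\{1,\dots,r\}$ of factors in which the difference is selected, and this term depends on $j$ only through $(j_l)_{l\in\mathcal I}$. Let $\Gamma_\delta$ consist of the terms with $\mathcal I$ a proper subset, indexed by $\mathcal I$ and $(j_l)_{l\in\mathcal I}$. There are at most $(2^r-1)K^{r-1}\le2^nJ/K$ of them.

For the remaining term, note that
\[
 G_l^t-G_l^{t_*}=\mu_{i,l}^{-1}\big(\varphi_t(G_l)-\varphi_{t_*}(G_l)\big)(G-\mu_{i,l}I).
\]
That term is therefore a polynomial in $G$ applied to $e_i$. Modulo $E_{i-1}^{\C}$ we may replace $G$ by $\mu_i$ in this polynomial. Then $G_0^\delta$ becomes $1$, and we obtain $\psi_je_i$ with
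\[
 \psi_j=\prod_l\mu_{i,l}^{-1}\big(\varphi_{t_l(j_l)}(\zeta_l)-\varphi_{t_{l*}}(\zeta_l)\big).
\]
Multiplying the bounds of Lemma~\ref{lem:scales} gives \eqref{eq:psi}.\hfs

\par We can now control \eqref{eq:simple} over a long block of $T$ steps with almost no wasted bits.

\begin{lem}[Block strategy]
\label{lem:block}
Let $\eta>0$. There is a constant $c$ such that, for all large $T$, there exist a finite prefix-free set $\mathcal C$ of binary words, a map $\mathrm{val}:\mathcal C\to[-2^T,2^T]$, and a strategy of the following kind. At each $k<T$, as a Borel function of $x(0),d(0),\dots,d(k-1)$, the strategy either sets $v(k)=0$, or selects a word $\omega\in\mathcal C$ and sets $v(k)=\mathrm{val}(\omega)$. Whenever $\|x(0)\|\le1$ in \eqref{eq:simple},
\begin{enumerate}
\item[(a)] the expected number of selected words is at most $c$;
\item[(b)] their expected total length is at most $(R_*+\eta)T$;
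\item[(c)] $\Prob(\|x(T)\|>1/2)\le T^{-5}$.
\end{enumerate}
\end{lem}
{\bf Proof.}
If $X_u=\{0\}$, take $v=0$. Otherwise, we use positive integers $D$, $K$ and $\beta\ge7\kappa^2K^n$, which are fixed at the end and do not depend on $T$. Constants in $O(\cdot)$ are independent of $T$ and $x(0)$.

\emph{Step 1: Schedule.}
The strategy runs through stages $i=m,m-1,\dots,1$. Stage $i$ uses the objects of Lemma~\ref{lem:align} and consists of $J_i=K^{r_i}$ jobs. Job $j$ carries a number $C_{ij}\in\C$ and has $D$ opportunities, at the instants
\[
 a_i+q(\tau_j+\delta),\qquad \delta_i\le\delta<\delta_i+D.
\]
The offsets $\delta_i$ are chosen so that each stage starts after the preceding one has ended. All stages end before a time $k_*$ which is independent of $T$. At each opportunity, until one is delivered, the job contributes $\re(C_{ij}\theta_{j,\delta})$ to $v(k)$. Contributions at the same instant are added. A job is sent at most $1/(1-p)$ times on average. It \emph{fails}, that is, loses all its opportunities, with probability $p^D$.

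We write $y=y'+y''$, starting with $y''=0$, and call $y''$ the residue. Since $g_k$ is real, \eqref{eq:align} shows that a delivered job adds to $y$
\[
 \re(C_{ij}\psi_je_i)+(\text{a vector in }E_{i-1})+\sum_{\gamma\in\Gamma_{j,\delta}}\re(C_{ij}\gamma).
\]
We assign the first two terms to $y'$ and the last one to $y''$. For a failed job, we add $\re(C_{ij}\psi_je_i)$ to $y'$ and subtract it from $y''$. Whatever the dropouts, stage $i$ then changes $\xi_i(y')$ by $\sum_jC_{ij}\psi_j$ if $\K_i=\C$, and by the real part of this sum if $\K_i=\R$. Later stages leave $\xi_i(y')$ unchanged.

\emph{Step 2: Digits.}
At the start of stage $i$, with $J=J_i$, we choose
\begin{equation}
 C_{ij}=\Theta_i\sum_{s=0}^{L_i-1}c_{j+Js}\,\beta^{-Js},\qquad
 L_i\eq\left\lceil\frac{T\log\lambda_i+(n+1)\log T}{J\log\beta}\right\rceil,
 \label{eq:digits}
\end{equation}
where $\Theta_i>0$ is a constant and the digits $c_t$ are Gaussian integers. The digit with index $t=j+Js$ enters $\sum_jC_{ij}\psi_j$ with weight $\chi_t=\Theta_i\beta^{-Js}\psi_j$. By \eqref{eq:psi}, $|\chi_t|$ is within a factor $\kappa$ of $\Theta_i\sigma\beta^{-t}$.

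We select $c_0,c_1,\dots$ in turn. Let $\xi$ be the value which $\xi_i(y')$ would take with only the digits before $c_t$, and suppose that $|\xi|\le\kappa\Theta_i\sigma\beta^{1-t}$. If $\K_i=\C$, let $c_t$ be a Gaussian integer nearest to $-\xi/\chi_t$. If $\K_i=\R$, fix $\iota\in\{1,\sqrt{-1}\}$ with $|\re(\iota\chi_t)|\ge|\chi_t|/\sqrt2$, and let $c_t\in\iota\Z$ minimize $|\xi+\re(c_t\chi_t)|$. In both cases the new value has modulus at most $|\chi_t|\le\kappa\Theta_i\sigma\beta^{-t}$, so the procedure continues. Also $|c_t|\le\sqrt2\kappa^2\beta+1\le3\kappa^2\beta$, so each digit has at most $(7\kappa^2\beta)^{n_i}$ possible values.

The bound on the digits shows that $C_{ij}$, and hence $y'$ after stage $i$, are bounded independently of $T$. We can therefore fix $\Theta_m,\dots,\Theta_1$ successively, independently of $T$, so that the hypothesis on $\xi$ holds at $t=0$ in every stage. After the last stage, $|\xi_i(y')|=O(\beta^{-J_iL_i})=O(T^{-n-1}\lambda_i^{-T})$ for all $i$. By \eqref{eq:growth},
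\begin{equation}
 \|A_u^Ty'\|=O(1/T).
 \label{eq:mainpart}
\end{equation}
Each $C_{ij}$ is specified by $\lceil n_iL_i\log(7\kappa^2\beta)\rceil$ bits. By \eqref{eq:det}, the sum of these lengths over all jobs is at most
\begin{equation}
 (1+\epsilon_1)T\log M+O(\log T),\qquad \epsilon_1\eq\frac{\log(7\kappa^2)}{\log\beta}\le1.
 \label{eq:jobbits}
\end{equation}

\emph{Step 3: The residue has a short description.}
At time $k_*$,
\[
 y''=\sum_i\sum_{\delta=\delta_i}^{\delta_i+D-1}\sum_{\gamma\in\Gamma_\delta}\re(C_\gamma\gamma)
 -\sum_{(i,j)\text{ failed}}\re(C_{ij}\psi_je_i),
\]
where each $C_\gamma$ is a sum of at most $J_i$ of the numbers $C_{ij}$ of one stage. The powers of $\beta$ in \eqref{eq:digits} do not depend on $j$. Thus $C_\gamma$ again has the form \eqref{eq:digits}, with $L_i$ digits of modulus at most $3\kappa^2\beta J_i$. Each such digit has at most $(7\kappa^2\beta J_i)^2\le\beta^4$ possible values, and stage $i$ has at most $2^nDJ_i/K$ numbers $C_\gamma$. We describe $y''$ by listing the digits of all $C_\gamma$ and of all failed jobs. The expected length of this description is at most
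\begin{equation}
 \epsilon_2T\log M+O(\log T),\qquad \epsilon_2\eq\frac{2^{n+2}D}{K}+2p^D.
 \label{eq:resbits}
\end{equation}

\emph{Step 4: Removing the residue.}
From time $k_*$ on, divide time into groups of $\nu$ instants. In each group, send the $\nu$ inputs which would cancel the current $y''$ if all were delivered, and assign their actual effect to $y''$. Stop after the first fully delivered group, or after $\lceil\sqrt T\rceil$ groups. The number of instants used has mean at most $n(1-p)^{-n}$ and is independent of the dropouts before $k_*$. The probability that no group succeeds is at most $(1-(1-p)^\nu)^{\sqrt T}$, which is below $T^{-5}$ for large $T$.

The inputs of a group starting at $k$ are a fixed linear function of $A_u^ky''$, and the norm of this vector grows by at most a constant factor per group. All inputs are therefore bounded by $2^{O(\sqrt T)}$, and they vanish after time $O(\sqrt T)$. Since $A_s$ is stable, $x_s(T)\to0$ uniformly as $T\to\infty$. Together with \eqref{eq:mainpart}, this proves (c).

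\emph{Step 5: Words.}
Whenever a job or a group is active, the strategy selects a word. The word starts with a header of fixed length $O(\sqrt T)$, which lists $k$ and $d(0),\dots,d(k-1)$. For $k<k_*$ it continues with the digits of the active jobs. For $k\ge k_*$ it continues with the description from Step~3. The header determines which jobs are active or have failed, and hence the length of the rest. The words which can occur thus form a finite prefix-free set, and each of them determines $v(k)$.

The expected number of words is at most $k_*+n(1-p)^{-n}$, which proves (a). By \eqref{eq:jobbits} and \eqref{eq:resbits}, their expected total length is at most
\[
 \left(\frac{1+\epsilon_1}{1-p}+\frac{n\,\epsilon_2}{(1-p)^n}\right)T\log M+O(\sqrt T).
\]
Choosing first $D$, then $K$, and then $\beta$ large enough gives (b).\hfs

\section{Stability and Bit-Rate Analysis}
\label{sec:stability}
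We return to the loop of Section~\ref{sec:model}. The block strategy can be defeated by rare dropout patterns or large disturbances, so we need a law which recovers from such events. This is where \eqref{eq:cond} is used.

\begin{lem}[Recovery law]
\label{lem:recovery}
Suppose that \eqref{eq:cond} holds. There are $F\in\R^{N\times n}$, a quadratic form $W(z)\ge\|z\|^2$, and constants $\gamma\in(0,1)$, $W_0\ge2$ such that the packet $U=Q(Fx)$ gives
\[
 \E[W(z^+)\mid z]\le\gamma W(z)\quad\text{whenever }W(z)>W_0.
\]
\end{lem}
{\bf Proof.}
First let $w=0$ and omit the quantizer. If $U$ is received in state $x$ and the next reception occurs $t$ steps later, the state is then $x_t=A^tx+\sum_{l<\min\{t,N\}}A^{t-1-l}Bu_l$. For $P\ge0$ define $\Psi(P)\ge0$ by
\[
 \|x\|^2_{\Psi(P)}=\min_{U\in\R^N}\sum_{t\ge1}(1-p)p^{t-1}\|x_t\|_P^2.
\]
The series converges because $p\rho^2<1$. The map $\Psi$ is monotone. For $P>0$ the objective is strictly convex in $U$, so the minimizer is linear in $x$ and $\Psi$ is continuous at $P$.

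We claim that $\Psi(P)\le\gamma_0P$ for some $P>0$ and $\gamma_0<1$. For $\epsilon>0$, Brouwer's theorem on $\{P\ge0:\tr P=1\}$ gives $P_\epsilon>0$ of trace one and $\gamma_\epsilon>0$ with
\[
 \Psi(P_\epsilon+\epsilon I)+\epsilon I=\gamma_\epsilon P_\epsilon.
\]
If some $\gamma_\epsilon<1$, the claim holds. Otherwise, a limit point $P\ne0$ of $P_\epsilon$, as $\epsilon\to0$, satisfies $P\le\Psi(P)$; this follows by passing to the limit for each fixed $x$ and $U$. Put
\[
 Z=(1-p)\sum_{t\ge0}p^t(A^t)^\T PA^t=(1-p)P+pA^\T ZA.
\]
The choice $U=0$ shows that $P\le A^\T ZA$, and so $pA^\T ZA\le Z\le A^\T ZA$. The kernel of $Z$ is $A$-invariant and contained in that of $P$. All these relations therefore descend to $\R^n/\ker Z$, whose dimension is some $n'\ge1$. We work in this quotient. There $Z>0$, the pair $(A,B)$ is reachable, and $A$ is invertible because $A^\T ZA\ge Z$.

We show by induction that $PA^{-l}B=0$ for $1\le l\le N$. From $x=A^{-l}B$, take $u_{l-1}=-1$ and all other entries zero. Then $x_t=A^{t-l}B$ for $t<l$ and $x_t=0$ for $t\ge l$, so $\|x\|_P\le\|x\|_{\Psi(P)}=0$. By reachability, these vectors span a space of dimension $\min\{N,n'\}$. The eigenvalues of $(A^\T ZA)^{-1}Z$ thus lie in $[p,1]$, and at least $\min\{N,n'\}$ of them equal $p$. Taking determinants gives
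\[
 1\le p^{\min\{N,n'\}}|\det A|^2.
\]
On the quotient, $|\det A|\le\min\{\rho^{n'},M\}$. This contradicts \eqref{eq:cond} and proves the claim.

Let $U=Fx$ be the minimizer for the matrix $P$ of the claim. Under this law, $\E\|x\|_P^2$ contracts by the factor $\gamma_0$ from one reception to the next. Since $p\rho^2<1$, the expected sum of $\|z\|^2$ up to the next reception is at most a constant times the squared norm at the start. Hence $W(z)\eq\sum_k\E[\|z(k)\|^2\mid z(0)=z]$ is a finite quadratic form, and $\E[W(z^+)\mid z]=W(z)-\|z\|^2$.

Rounding and the disturbance add to $z^+$ a term of bounded second moment. By Minkowski's inequality, in the actual loop,
\[
 \E[W(z^+)\mid z]^{1/2}\le(W(z)-\|z\|^2)^{1/2}+\mathrm{const}.
\]
Since $\|z\|^2$ is at least a fixed positive multiple of $W(z)$, the lemma follows for large $W_0$.\hfs

\par We call $\ell:\Delta\Z\to[0,\infty)$ a \emph{length function} if $\sum_u2^{-\ell(u)}\le1$, and write $\ell(U)\eq\sum_l\ell(u_l)$. Gibbs' inequality gives
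\begin{equation}
 NH(\pi_t)\le\frac1t\sum_{k<t}\E\,\ell(U(k)).
 \label{eq:gibbs}
\end{equation}

\begin{lem}[A law with memory]
\label{lem:cycle}
Suppose that \eqref{eq:cond} holds, and let $\eta>0$. For all large $T$ there are a length function with $\ell(u)\ge\log T$ for $u\ne0$, and constants $\epsilon\in(0,\eta]$, $C\ge\epsilon$, with the following property. From every initial state $z$, some quantized causal law satisfies, for all $\alpha\in(0,1)$,
\begin{equation}
 \E\sum_{k\ge0}\alpha^k\big(\ell(U(k))+\epsilon\|z(k)\|^2\big)\le\frac{R_*+3\eta}{1-\alpha}+C(1+\|z\|^2).
 \label{eq:discount}
\end{equation}
\end{lem}
{\bf Proof.}
Let $\Omega=\{(x,\bar b):\|x\|\le\Lambda,\ \|\bar b\|^2\le W_0\}$, with $\Lambda$ chosen below. Starting in $\Omega$, send for $T\ge N$ steps the packets $[Q(\Lambda v(k)),0,\dots,0]^\T$, where $v$ is the strategy of Lemma~\ref{lem:block} for the initial state $x(0)/\Lambda$. Then $\bar b(T)=0$. The applied input differs from $(1-d(k))\Lambda v(k)$ by at most $\Delta/2+\sqrt{W_0}$. Hence $x(T)$ equals $\Lambda$ times the state of \eqref{eq:simple}, plus an error of second moment at most $c_1^T$. Here $c_1\ge2$ does not depend on $T$ or $\Lambda$.

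Take $\Lambda=c_1^T$. For large $T$ we have $\{W\le W_0\}\subseteq\Omega$ and, uniformly over initial states in $\Omega$,
\begin{equation}
 \Prob(z(T)\notin\Omega)\le T^{-5}+4c_1^{-T}\le T^{-4},\qquad
 \max_{k\le T}\E\,W(z(k))\le2^{O(T)}.
 \label{eq:fail}
\end{equation}
If $z(T)\notin\Omega$, apply the recovery law until $W\le W_0$. We call a block, together with this possible recovery, a \emph{cycle}. Define $\ell$ by
\[
 2^{-\ell(u)}=\Big(1-\frac1T\Big)\mathbf 1_{\{u=0\}}
 +\frac1{2T}\sum_{\omega\in\mathcal C:\,Q(\Lambda\,\mathrm{val}(\omega))=u}2^{-|\omega|}
 +\frac1{6T(1+|u|/\Delta)^2}.
\]
By Kraft's inequality and $\sum_{j\in\Z}(1+|j|)^{-2}<3$, the last two terms have total mass at most $1/T$. So $\ell$ is a length function, and $\ell(u)\ge\log T$ for $u\ne0$. Also $\ell(0)\le2/T$, and an entry generated by $\omega$ costs at most $|\omega|+\log(2T)$. By Lemma~\ref{lem:block}, the expected sum of $\ell(U(k))$ over the block is at most $(R_*+\eta)T+O(\log T)$.

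Next consider a recovery which starts at $z$. For $0<s\le1$, Lemma~\ref{lem:recovery} and Jensen's inequality show that $W^s$ contracts in conditional mean by the factor $\gamma^s$ at each of its steps. Therefore
\begin{equation}
 \E\sum_{k\text{ in the recovery}}W(z(k))^s\le\frac{W(z)^s}{1-\gamma^s}\le\frac{W(z)^s}{s(1-\gamma)}.
 \label{eq:power}
\end{equation}
In particular, the recovery ends almost surely. During it, the third term in the definition of $\ell$ gives $\ell(U)=O(\log T+\log W)=O(TW^{1/T})$. We use \eqref{eq:power} with $s=1/T$, then the Cauchy--Schwarz and Jensen inequalities, and then \eqref{eq:fail}. The expected sum of $\ell(U(k))$ over the recovery part of a cycle is at most
\[
 O(T^2)\,\E\big[\mathbf 1_{\{z(T)\notin\Omega\}}W(z(T))^{1/T}\big]
 \le O(T^2)\,T^{-2}\big(\E\,W(z(T))\big)^{1/T}=O(1).
\]

For large $T$, the expected sum of $\ell(U(k))$ over a cycle is thus at most $(R_*+2\eta)T$. By \eqref{eq:fail} and \eqref{eq:power} with $s=1$, the expected sum of $\|z(k)\|^2$ over a cycle is at most some $C_T<\infty$. Set $\epsilon=\min\{\eta,\eta T/C_T\}$.

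From an arbitrary $z$, first recover to $\Omega$ if necessary. By \eqref{eq:power} with $s=1$, this has expected cost at most a constant times $\|z\|^2$. Then repeat cycles. Each starts in $\Omega$ and lasts at least $T$ steps, so their discounted cost is at most
\[
 \frac{(R_*+3\eta)T}{1-\alpha^T}\le(R_*+3\eta)\Big(T+\frac1{1-\alpha}\Big).
\]
Here we used $\alpha^{-T}\ge1+T(1-\alpha)$. This proves \eqref{eq:discount}, with $C$ independent of $\alpha$.\hfs

\par The law just constructed uses a clock, memory and acknowledgments. We remove all three by discounted dynamic programming, in the spirit of the vanishing discount method \cite{HerLas96}.

\begin{thm}[Static sparse laws approach $R_*$]
\label{thm:main}
Suppose that $p\rho^2<1$ and $p^NM^2<1$. For every step $\Delta>0$ and every $\eta_0>0$ there is a static quantized law which is stabilizing and has
\[
 R\le\frac{\log M}{1-p}+\eta_0,\qquad f\le\eta_0.
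\]
\end{thm}
{\bf Proof.}
Apply Lemma~\ref{lem:cycle} with $\eta=\eta_0/4$, and with $T$ so large that $R_*+\eta_0\le\eta_0\log T$. Define $V_0=0$ and
\[
 V_{t+1}(z)=\min_{U\in(\Delta\Z)^N}\big\{\ell(U)+\epsilon\|z\|^2+\alpha\,\E[V_t(z^+)\mid z,U]\big\}.
\]
The minimum is attained, since only finitely many packets have $\ell(U)$ below any given bound. The functions $V_t$ are Borel and nondecreasing in $t$. By induction, $V_t$ is at most the $t$-step discounted cost of any quantized causal law. Hence $V\eq\lim_tV_t$ is bounded by the right-hand side of \eqref{eq:discount}.

For fixed $z$, all the minimizers satisfy $\ell(U)\le V(z)$, so one of them recurs infinitely often. Monotone convergence then gives
\begin{equation}
 V(z)=\min_U\big\{\ell(U)+\epsilon\|z\|^2+\alpha\,\E[V(z^+)\mid z,U]\big\}.
 \label{eq:bellman}
\end{equation}
A lost packet has no effect, whereas a received packet erases $\bar b$. By \eqref{eq:z}, the part of \eqref{eq:bellman} which depends on $U$ is therefore
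\begin{equation}
 \ell(U)+\alpha(1-p)\,\E\,V\big(\Phi(x,U)+(w,0)\big).
 \label{eq:static}
\end{equation}
It does not involve $\bar b$. Let $U^\star(x)$ be its first minimizer in a fixed enumeration of $(\Delta\Z)^N$. This is a static quantized law.

Choose $\alpha$ so that $(1-\alpha)C\le\epsilon/2$. Subtract $\alpha V(z)$ from both sides of \eqref{eq:bellman}, and bound $(1-\alpha)V(z)$ by means of \eqref{eq:discount}. Under $U^\star$, we obtain
\begin{equation}
 \ell(U^\star(x))+\frac\epsilon2\|z\|^2+\alpha\big(\E[V(z^+)\mid z]-V(z)\big)\le R_*+3\eta+\frac\epsilon2\le R_*+\eta_0.
 \label{eq:drift}
\end{equation}
Since $\|z\|^2\ge V(z)/C-\mathrm{const}$, it follows that
\[
 \E[V(z^+)\mid z]\le\Big(1-\frac{\epsilon}{2C}\Big)V(z)+\mathrm{const}.
\]
Now $\E V(z(0))<\infty$ and $V(z)\ge\epsilon\|z\|^2$, so the law is stabilizing. Averaging \eqref{eq:drift} over time gives
\[
 \frac1t\sum_{k<t}\E\,\ell(U(k))\le R_*+\eta_0+\frac{\E V(z(0))}t.
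\]
The bound on $R$ follows from \eqref{eq:gibbs}. The left-hand side is also at least $N(1-\pi_t(0))\log T$, which gives the bound on $f$.\hfs

\begin{rem}
The cost \eqref{eq:static} has the same structure as the $\ell^1/\ell^2$ cost of \cite{NagQue11}. A code length takes the place of the $\ell^1$ norm, and a value function that of the quadratic term. The integers $\lceil\ell(U)\rceil$ satisfy Kraft's inequality. One fixed binary prefix code for packets therefore has long-run average length at most $R_*+\eta_0+1$.\hfs
\end{rem}

\par We turn to the converse. A constant value costs no entropy, whether or not it is zero. The relevant measure of sparsity is therefore
\[
 f^\circ\eq\limsup_{t\to\infty}\big(1-\max_u\pi_t(u)\big).
\]
The first half of the next proof is the usual entropy argument behind data-rate theorems \cite{NaiEva04,TatMit04}, with each entry weighted by the probability that it is applied.

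\begin{thm}[Lower bound and necessity of sparsity]
\label{thm:lower}
Suppose that $x(0)$ has a density with finite differential entropy. Then every stabilizing quantized causal law has $R\ge R_*$. If $N\ge2$, then moreover
\[
 R\ge R_*+\frac{1-p}{2-p}\,f^\circ\log e.
\]
\end{thm}
{\bf Proof.}
We may assume that $R<\infty$. Fix a large $t$, let $Y=(u(0),\dots,u(t-1))$, and let $d$, $w$ denote the sequences before time $t$. The entry $u_l(k)$ is applied only if $d(k)=0$ and $d(k+1)=\dots=d(k+l)=1$. This event has probability $(1-p)p^l$ and is independent of $U(k)$. Given $d$, the applied entries determine $Y$. Assigning to each of them the length $-\log\pi_{t,l}(u_l(k))$ and using Gibbs' inequality, we get
\[
 H(Y\mid d)\le t(1-p)\sum_{l=0}^{N-1}p^lH(\pi_{t,l}).
\]
If $X_u\ne\{0\}$, then $x_u(t)-A_u^tx_u(0)$ is a function of $(Y,w)$, and so
\[
 \mathfrak h(x_u(t))\ge t\log M+\mathfrak h(x_u(0)\mid Y,d,w)
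 \ge t\log M+\mathfrak h(x_u(0))-H(Y\mid d).
\]
The left-hand side is bounded above, because the second moments are. The term $\mathfrak h(x_u(0))$ is finite, because $x(0)$ has finite differential entropy and finite second moment. Hence
\begin{equation}
 \sum_lp^lH(\pi_{t,l})\ge R_*-O(1/t),
 \label{eq:useful}
\end{equation}
which is also trivially true if $X_u=\{0\}$. The identity
\[
 NH(\pi_t)=\sum_lH(\pi_{t,l})+\sum_l\mathcal D(\pi_{t,l}\|\pi_t)
\]
now gives $R\ge R_*$. For $N\ge2$, it gives the stronger bound
\begin{equation}
 NH(\pi_t)\ge R_*+(1-p)H(\pi_{t,1})+\mathcal D(\pi_{t,1}\|\pi_t)-O(1/t).
 \label{eq:excess}
\end{equation}

Let $u^*$ maximize $\pi_{t,1}$, and put $f_1=1-\pi_{t,1}(u^*)$ and $f_2=1-\pi_t(u^*)$. Then $H(\pi_{t,1})\ge-\log(1-f_1)\ge f_1\log e$. The Hellinger bound on relative entropy gives $\mathcal D(\pi_{t,1}\|\pi_t)\ge(\sqrt{f_2}-\sqrt{f_1})^2\log e$. By the Cauchy--Schwarz inequality,
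\[
 1-\max_u\pi_t(u)\le f_2\le\frac{2-p}{1-p}\Big[(1-p)f_1+\big(\sqrt{f_2}-\sqrt{f_1}\big)^2\Big].
\]
Substitution into \eqref{eq:excess} completes the proof.\hfs

\begin{rem}
Suppose that the buffer is replaced by any device which computes $u(k)$ from the packets received so far and their arrival times. Counting all delivered entries gives $H(Y\mid d)\le t(1-p)NH(\pi_t)$, and the same proof yields $R\ge R_*$. Under \eqref{eq:cond}, memory and computation at the actuator thus cannot lower the infimal rate.\hfs
\end{rem}

\begin{thm}[Necessary packet length]
\label{thm:horizon}
Suppose that $\Sigma_w>0$. If some causal law, quantized or not, is stabilizing, then $p\rho^2<1$ and $p^NM^2<1$.
\end{thm}
{\bf Proof.}
If $X_u=\{0\}$, there is nothing to prove. Otherwise, pass to the subsystem on $X_u$ and omit the subscript. Its disturbance covariance is still positive definite, and $(w(k),d(k))$ is independent of everything the controller knows at time $k$.

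By dynamic programming, the minimum of $\E\sum_{k<t}\|x(k)\|^2$ from the state $z$ equals $\|z\|_{P_t}^2+\sum_{j<t}\tr(X_j\Sigma_w)$. Here $X_j$ is the $x$-block of $P_j$, $P_0=0$, and
\[
 \|z\|^2_{P_{j+1}}=\|x\|^2+p\|\Phi(x,\bar b)\|^2_{P_j}+(1-p)\min_{U\in\R^N}\|\Phi(x,U)\|^2_{P_j}.
\]
The matrices $X_j$ are nondecreasing. A stabilizing law has cost $O(t)$, so they converge to some $X\ge I$. Setting $\bar b=0$ gives
\[
 X_{j+1}=I+A^\T X_jA-(1-p)Y_j,
\]
where $\|x\|^2_{Y_j}$ is the improvement of the optimal $U$ over $U=0$. Since $U$ has $N$ entries, $Y_j$ has rank at most $N$, and $0\le Y_j\le A^\T X_jA$. In the limit,
\[
 X-I=A^\T XA-(1-p)Y,\qquad 0\le Y\le A^\T XA,\qquad \operatorname{rank}Y\le N.
\]
Thus $X>pA^\T XA$, which implies $p\rho^2<1$. Moreover, the eigenvalues of $(A^\T XA)^{-1}(X-I)$ lie in $[p,1]$, and at most $N$ of them differ from $1$. Therefore $\det X>\det(X-I)\ge p^NM^2\det X$.\hfs

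\par When $\Sigma_w>0$ and $x(0)$ has finite differential entropy, the three theorems describe the loop completely as regards stabilizability and infimal rate. The plant can be stabilized if and only if
\[
 p\rho^2<1\quad\text{and}\quad N>\frac{2\log M}{\log(1/p)},
\]
and the infimal rate is then $R_*$, whatever the values of $N$ and $\Delta$.

\section{Design Example}
\label{sec:example}
Consider again $A=\mathrm{diag}(2,3)$ and $B=[1,1]^\T$, with nondegenerate Gaussian disturbance and initial state. Here $\rho=3$ and $M=6$. Packets of length one tolerate exactly the probabilities $p<1/36$. Packets of length two tolerate exactly $p<1/9$, and longer packets do not enlarge this range.

\par For $p=0.1$ and $N\ge2$, the infimal rate is $(\log6)/0.9\approx2.87$ bits per packet. By Theorem~\ref{thm:lower}, a law which comes within $0.01$ bit of this value has $f^\circ<0.015$. More than $98\%$ of its entries thus coincide.

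\par For comparison, consider packets with a fixed length of $R$ bits and an arbitrary decoder. The necessary condition of \cite{Min09}, applied to the eigenvalue $3$, reads $9\,(p+(1-p)2^{-2R})<1$. At $p=0.1$ it requires $R>\log9\approx3.17$. This requirement diverges as $p\to1/9$, whereas $R_*$ stays below $2.91$.

\section{Conclusion}
\label{sec:conclusion}
For reachable single-input plants and independent dropouts satisfying \eqref{eq:cond}, PPC approaches the rate $(\log M)/(1-p)$ with a static law, a uniform quantizer and an overwriting buffer. Under the nondegeneracy assumptions of Theorems~\ref{thm:lower} and~\ref{thm:horizon}, this rate is optimal, \eqref{eq:cond} is necessary, and packets of length at least two must be sparse, up to a constant offset, to approach the limit.

\par These results concern fundamental limits. Our construction gives a finite but very large bound on the state variance, and we do not claim that the $\ell^1/\ell^2$ law itself approaches $R_*$. The least rate for a prescribed variance, and the case of correlated dropouts, are not settled here.

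\end{document}
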